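# Computationally optimal sparse quadratic classification via iterated Fisher projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of Gaussian groups with unequal covariance matrices when the Bayes rule depends on a few linear combinations of $s$ out of $p$ variables. Sparse linear rules need about $s\log p$ observations, whereas guarantees for the full quadratic rule need up to $s^2\log p$. We determine the smallest worst-case error attainable in polynomial time between these two sample sizes. For two groups, it is the Bayes error on the span of the Fisher directions $\{t\Sigma_1+(1-t)\Sigma_2\}^{-1}(\mu_1-\mu_2)$, $0\le t\le 1$. We attain this error in time nearly linear in the size of the data. We prove that it cannot be improved, unconditionally for statistical query algorithms, and under the bipartite planted clique conjecture for all polynomial-time algorithms. For generic models it is the Bayes error itself, and our rule has excess risk $O(s\log p/n)$, as in sparse linear discriminant analysis. The results cover any fixed number of groups, as well as models that change with $n$.

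## 1 Introduction

Suppose that $n$ independent copies of a pair $(X,Y)\in\mathbb R^p\times\{1,\dots,G\}$ are observed, that $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$, and that only $s$ variables enter the posterior probabilities of the groups. If the groups share a well-conditioned covariance matrix, the minimax excess misclassification rate is of order $s\log p/n$, and it is attained by convex programming (Cai and Zhang, 2019).

Unequal covariance matrices are more expensive. Li and Shao (2015), Jiang et al. (2018) and Cai and Zhang (2021) estimate the full quadratic rule. The last paper obtains the excess risk $(s_1+s_2)\log p\,\log^2 n/n$, where $s_1$ and $s_2$ count the nonzero quadratic and linear coefficients. Even when the Bayes rule depends on a single linear combination of $s$ variables, $s_1$ is typically $s^2$. These methods also estimate a $p\times p$ matrix.

Gaynanova and Wang (2019) avoid both costs with discriminant analysis via projections, or DAP. With $\delta=\mu_1-\mu_2$, they estimate the two directions $\Sigma_1^{-1}\delta$ and $\Sigma_2^{-1}\delta$ by sparse regression and fit a quadratic rule in that plane. Wang and Wang (2026) treat several groups, and Wu and Hao (2022) optimize over a single direction. Such rules generally differ from the Bayes rule. This leaves a basic question open: how much of the loss is unavoidable for a fast method that uses the sample size of a linear rule?

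We answer this question. Consider any model whose Bayes rule depends on a fixed number of sparse linear combinations. In the range $s\log p\ll n\le s^{2-\varepsilon}$, exhaustive search attains the Bayes error. The best worst-case error in polynomial time is instead the Bayes error on a subspace that we call the *Fisher space*, subject to the hardness assumption in Section 4. For two groups, this space is spanned by the curve of Fisher directions that joins the two DAP directions. Projection followed by quadratic discriminant analysis is therefore computationally optimal, provided that the whole curve is used. For generic models the Fisher space carries all the information, so the full quadratic rule can be learned at the rate of a linear one.

The result is quantitative. Let $\tau$ measure how close the model is to one whose Fisher space misses a relevant direction. Our rule recovers every relevant direction once $n$ exceeds $s/\tau^2$ by logarithmic factors. No polynomial-time rule can exploit them all when $n$ is a logarithmic factor below $s/\tau^2$.

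Several ingredients have precedents. The curve of directions goes back to Anderson and Bahadur (1962). The Fisher space is a controllable subspace in the sense of Kalman (1963), and $\tau$ is a version of the distance to uncontrollability (Eising, 1984). Cook and Li (2002) use Krylov sequences for dimension reduction in fixed dimension. A warm start is known to help in sparse principal component analysis (Yuan and Zhang, 2013), which is otherwise hard (Berthet and Rigollet, 2013). The idea that easily learned directions reveal harder ones appears in the staircase theory of multi-index models (Abbe et al., 2023; Bardone and Goldt, 2024; Troiani et al., 2024; Latourelle-Vigeant and Misiakiewicz, 2026). Yi et al. (2016) find a related tradeoff for weakly labelled data with a common covariance matrix. Our contribution is to identify the limiting error for every model, with matching algorithm and lower bound, when the covariance matrices are unknown and need not be sparse.

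Section 2 defines the Fisher space and the rule. Section 3 bounds its risk, Section 4 gives the converse, and Section 5 discusses limitations. Proofs are in the Appendix.

**Notation:** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_L$ for the orthogonal projector onto a subspace $L$. For an index set $J$, $1_J$ is its indicator vector and $\mathbb R^J$ is the space of vectors supported on it. The risk $R(h)$ is the probability that $h$ misclassifies a new observation, given the training data. We take $p\ge3$ and set
$$\rho=s\log p/n .$$
Unless stated otherwise, the constants $C,c>0$, including those implicit in $O(\cdot)$, depend only on the constant $\kappa\geq2$ of Section 3.

## 2 Iterated discriminant analysis via projections

### 2.1 Review of the Bayes rule

Let $\pi_g=\mathrm{pr}(Y=g)$, $\mu=\sum_g\pi_g\mu_g$ and $\Sigma=\sum_g\pi_g\Sigma_g$. Define
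$$\beta_g=\Sigma^{-1}(\mu_g-\mu),\qquad K_g=\Sigma^{-1}(\Sigma_g-\Sigma).$$
Let $\mathcal S$ be the span of all the $\beta_g$ and all the columns of the $K_g$. This is the central subspace (Cook and Forzani, 2009). Let $d\ge1$ be its dimension, and let $V\in\mathbb R^{p\times d}$ be a basis with $V^{\mathrm T}\Sigma V=I$. Then $Z=V^{\mathrm T}(X-\mu)$ satisfies
$$Z\mid Y=g\sim\mathcal N(m_g,B_g),\qquad \sum_g\pi_gm_g=0,\qquad\sum_g\pi_gB_g=I .$$
We call $M=(\pi_g,m_g,B_g)_{g\le G}$ the *core model*. It is defined up to a rotation of $\mathbb R^d$.

**Proposition 1.** *We have $\beta_g=Vm_g$ and $K_g=V(B_g-I)V^{\mathrm T}\Sigma$. The posterior probabilities depend on $X$ only through $Z$, and they depend on variable $j$ if and only if row $j$ of $V$ is nonzero.*

In particular, if $s$ variables are relevant, then $K_gv$ is $s$-sparse for *every* $v\in\mathbb R^p$.

### 2.2 The Fisher space

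The *Fisher space* $\mathcal F$ is the smallest subspace of $\mathbb R^d$ that contains every $m_g$ and is invariant under every $B_g$. We measure the failure of a subspace $W\subseteq\mathbb R^d$ to have these two properties by its defect $\Delta(W)$, where
$$\Delta(W)^2=\sum_g\left\{\|(I-P_W)m_g\|_2^2+\|(I-P_W)B_gP_W\|_F^2\right\}.\tag{1}$$
Let $R_M(W)$ be the Bayes risk for predicting $Y$ from $P_WZ$, and let $R_M^*=R_M(\mathbb R^d)$ be the full Bayes risk. Define
$$\bar R_M(\eta)=\max\{R_M(W):\Delta(W)\le\eta\},\qquad \tau(M)=\min\{\Delta(W):W\ne\mathbb R^d\}.\tag{2}$$

**Proposition 2.** *As $\eta\downarrow0$, $\bar R_M(\eta)$ decreases to $\bar R_M(0)=R_M(\mathcal F)$. Moreover, $\tau(M)>0$ if and only if $\mathcal F=\mathbb R^d$.*

We will show that the best polynomial-time error is $\bar R_M\{(s/n)^{1/2}\}$, up to logarithmic factors in the argument.

### 2.3 Sparse estimation

Split the sample into three parts of nearly equal size. On a given part, let $\widehat\pi_g,\bar x_g,S_g$ be the sample proportion, mean and covariance matrix of group $g$. Put $\bar x=\sum_g\widehat\pi_g\bar x_g$ and $S=\sum_g\widehat\pi_gS_g$.

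We solve sparse linear systems by iterative hard thresholding with an enlarged support (Jain et al., 2014). Let $H$ keep the $s'=\lceil65\kappa^4s\rceil$ entries of a vector that are largest in absolute value. Define $\mathrm{Solve}(y)$ as the result of $\lceil8\kappa^2\log n\rceil$ iterations of
$$x\leftarrow H\{x+(y-Sx)/(2\kappa)\},\tag{3}$$
started at zero. Our estimates of $\beta_g$ and $K_gv$ are
$$\widehat\beta_g=\mathrm{Solve}(\bar x_g-\bar x),\qquad\widehat K_g(v)=\mathrm{Solve}\{(S_g-S)v\}.$$
Each iteration costs $O(np)$ operations, because $S$ and $S_g$ need not be formed.

### 2.4 Algorithm

Choose a working rank $k$ and put $\ell=\lceil3k\log(1/\rho)\rceil$.

1. **Growth, on the first part.** Start with $Q_0=\{0\}$ and the list $\widehat\beta_1,\dots,\widehat\beta_G$. For $j=0,\dots,\ell-1$, let $\widehat\Psi_j$ be the matrix whose columns form the current list. Let $w_j$ be the column farthest from $Q_j$, and let $D_j$ be its distance from $Q_j$. Stop if $D_j=0$. Otherwise set
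$$q_{j+1}=(I-P_{Q_j})w_j/D_j,\qquad Q_{j+1}=Q_j+\mathrm{span}(q_{j+1}),$$
and append $\widehat K_1(q_{j+1}),\dots,\widehat K_G(q_{j+1})$ to the list.

2. **Compression.** Choose $j$ with the smallest $D_j$. Let $L\subseteq Q_j$ be the column space of a best approximation of $P_{Q_j}\widehat\Psi_j$ of rank at most $k$, obtained by truncating the singular value decomposition.

3. **Refinement, on the second part.** Take an orthonormal basis $v_1,v_2,\dots$ of $L$. Let $\widehat L$ be the span of $L$ and of the new estimates $\widehat\beta_g$ and $\widehat K_g(v_i)$, for all $g$ and $i$.

4. **Classification, on the third part.** Let $\widehat h$ be the plug-in quadratic discriminant rule for the data projected on $\widehat L$.

There are $O(\ell)$ calls to Solve, and the remaining linear algebra costs $O(p\ell^2+np\ell)$. Under the conditions below $\ell\le n$, so the total cost is $O(knp\log^2n)$. The rule uses $O(\ell s)$ variables.

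It matters that $\ell$ exceeds $k$. Without noise, $d$ growth steps would suffice. With noise, each step divides the error by $D_j$, and these factors can compound. We do not try to keep the individual $q_j$ accurate. Instead, a volume argument shows that some $D_j$ must fall to the noise level, and $Q_j$ is then nearly invariant.

### 2.5 Connection with discriminant analysis via projections

**Proposition 3.** *Let $G=2$ and $\psi_t=\{t\Sigma_1+(1-t)\Sigma_2\}^{-1}\delta$. Then $V\mathcal F=\mathrm{span}\{\psi_t:0\le t\le1\}$, and any $\dim\mathcal F$ distinct values of $t$ give a basis.*

The population version of DAP uses $\psi_0$ and $\psi_1$. It therefore has risk $R_M(\mathcal F)$ whenever $\dim\mathcal F\le2$. Otherwise it uses only part of the Fisher space.

## 3 Risk bounds in high-dimensional settings

**Assumption 1** (Normality). *$X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ and $\pi_g\ge1/\kappa$ for every $g$.*

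**Assumption 2** (Sparsity). *The posterior probabilities depend on at most $s$ variables.*

**Assumption 3** (Conditioning). *$\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and for every $g$, $\Sigma_g\succeq\kappa^{-1}\Sigma$ and $\beta_g^{\mathrm T}\Sigma\beta_g\le\kappa^2$.*

These assumptions imply $G\le\kappa$, $\|m_g\|_2\le\kappa$ and $\kappa^{-1}I\preceq B_g\preceq\kappa I$. We need no irrepresentability or minimal signal condition, and no sparsity of $\Sigma_g$ or $\Sigma_g^{-1}$.

Let $\omega_k$ be the Frobenius distance from $[m_1,\dots,m_G,B_1-I,\dots,B_G-I]$ to the matrices of rank at most $k$. Thus $\omega_k=0$ when $k\ge d$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $1\le k\le s$, $\rho\le1/3$ and $k\rho\log(1/\rho)\le c$. For a sufficiently large constant $C_1$, put*
$$\eta_n=C_1\{k\rho^{1/2}\log(1/\rho)+\omega_k\}.$$
*Then, with probability at least $1-C/p$,*
$$R(\widehat h)\le\bar R_M(\eta_n)+C\eta_n .$$

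Once $\eta_n$ falls below $\tau(M)$, the rule competes with the Bayes rule itself. Call $M$ *regular* if, for all $g\neq g'$, the log posterior odds of $g$ against $g'$ has nonzero gradient wherever it vanishes.

**Theorem 2.** *Let the conditions of Theorem 1 hold, with $k\ge d$ and $\tau(M)>\eta_n$. With probability at least $1-C/p$,*
$$\sum_g\|(I-P_{\widehat L})[\beta_g,K_g]\|_F^2\le Ck\rho,\qquad R(\widehat h)-R_M^*\le C(k\rho)^{1/2}.\tag{4}$$
*If $M$ is regular, then on the same event*
$$R(\widehat h)-R_M^*\le C'\,s\log p/n,\tag{5}$$
*where $C'$ depends only on $M$, $k$ and $\kappa$.*

The constants in (4) do not depend on $\tau(M)$. The first bound is also a screening guarantee: the rows of $[\beta_g,K_g]$ belonging to discarded variables have total squared norm $O(k\rho)$.

Both regularity and $\tau(M)>0$ hold for Lebesgue-almost all priors, means and covariance matrices on $\mathbb R^d$. Indeed, $\det[\beta_1,K_1\beta_1,\dots,K_1^{d-1}\beta_1]$ is then a rational function of the parameters that is not identically zero. Also, a quadratic polynomial has at most one critical value, so regularity excludes at most one value of each ratio $\pi_g/\pi_{g'}$. For fixed $d$, the rate (5) is therefore the generic one.

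## 4 Computational lower bounds

Let $\Theta(M)$ be the set of distributions on $\mathbb R^p\times\{1,\dots,G\}$ that satisfy Assumptions 1–3 and have core model $M$. We consider only core models obeying the bounds stated after Assumption 3. The rules in this section are allowed to know $M$.

**Assumption 4** (Scaling). *For a fixed $\varepsilon\in(0,1)$, we have $s\to\infty$, $s\le n\le s^{2-\varepsilon}$ and $s^{2+\varepsilon}\le p\le s^{1/\varepsilon}$.*

In the bipartite planted clique problem, one observes an $N_1\times N_2$ matrix of independent fair bits. Under the alternative, a uniformly chosen $a_1\times a_2$ submatrix is overwritten with ones. We use the following form of a conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Assumption 5** (Bipartite planted clique). *Let $N_1,N_2\to\infty$ be polynomially related, with $a_i\le N_i^{1/2-\varepsilon'}$ for some fixed $\varepsilon'>0$. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities is at least $1-o(1)$.*

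Algorithms may use exact real arithmetic, Gaussian random variables, and constants that depend on the problem size.

For an unconditional statement we use statistical queries (Feldman et al., 2017). A *statistical query rule* adaptively chooses $p^{O(1)}$ functions $\phi(X,Y)\in[0,1]$ and then outputs a classifier. For each function, it receives the mean $\bar\phi$ up to an adversarial error of size $\max[1/n,\{\bar\phi(1-\bar\phi)/n\}^{1/2}]$. Its computation is unrestricted.

**Theorem 3.** *Let Assumption 4 hold, and let $M=M_n$ be any sequence of core models with $d\le d_0$. There is $c_0>0$, depending only on $\kappa$ and $d_0$, such that*
$$\sup_{\Theta(M)}\mathbb ER(h)\ \ge\ \bar R_M\left\{c_0\Big(\frac{s}{n\log p}\Big)^{1/2}\right\}-o(1)\tag{6}$$
*holds (a) for every polynomial-time rule $h$, under Assumption 5, and (b) for every statistical query rule $h$, unconditionally.*

Theorems 1 and 3 involve the same function $\bar R_M$. For $k=d$, its arguments differ only by logarithmic factors. When $M$ is fixed, the bounds coincide in the limit.

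**Corollary 1.** *Fix $M$, take $k=d$, and let Assumption 4 hold with $n/(s\log p)\to\infty$.*

1. *The rule of Section 2.4 satisfies $\limsup\sup_{\Theta(M)}\mathbb ER(\widehat h)\le R_M(\mathcal F)$.*
2. *Every rule covered by Theorem 3 satisfies $\liminf\sup_{\Theta(M)}\mathbb ER(h)\ge R_M(\mathcal F)$.*
3. *Without computational constraints, the minimax risk tends to $R_M^*$.*

The theorems also give the sample complexity for changing models. Suppose that $d$ is bounded and that every proper subspace has risk at least $R_M^*+\alpha$, for a fixed $\alpha>0$. Under Assumptions 4 and 5, with constants now depending also on $d$, the Bayes risk is

- attained asymptotically in nearly linear time if $n\ge Cs\log^3p/\tau^2$;
- not attainable in polynomial time if $n\le cs/(\tau^2\log p)$.

For example, take equally likely core groups $\mathcal N(m,3/2)$ and $\mathcal N(-m,1/2)$, with $n=s^{3/2}$. If $m=s^{-1/4}\log^2s$, then $\widehat h$ attains the Bayes risk in the limit. If $m=s^{-1/4}/\log s$, then no polynomial-time rule beats a coin toss in the worst case. The two problems have the same limiting Bayes risk.

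## 5 Discussion

Between the sample sizes $s\log p$ and $s^{2-\varepsilon}$, an efficient classifier can be guaranteed to use only those covariance differences that are reachable from the mean differences. Iterated Fisher projections use all of them.

The result has four limitations. First, the lower bound is a worst case over $\Theta(M)$, and particular members of this class can be easier. Second, Assumption 5 is used with $N_1\ne N_2$, and we do not derive it from the ordinary planted clique conjecture. Third, the bounds are matched only for bounded $d$, and for changing models only up to logarithmic factors. Finally, the rule takes upper bounds on $s$ and $\kappa$ as inputs. The sharp dependence on a growing $d$ remains open.

# Appendix

Write $\langle u,v\rangle=u^{\mathrm T}\Sigma v$. Let $\|\cdot\|_\Sigma$ denote the corresponding vector and Hilbert–Schmidt norms, and let $\Pi_L$ be the corresponding orthogonal projector. Each $K_g$ is self-adjoint for this inner product, and
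$$\mathbb E\{v^{\mathrm T}(X-\mu)\mid Y=g\}=\langle v,\beta_g\rangle,\qquad\mathrm{cov}(u^{\mathrm T}X,v^{\mathrm T}X\mid Y=g)=\langle u,(I+K_g)v\rangle.\tag{A.1}$$
For $L\subseteq\mathbb R^p$, let $R(L)$ be the Bayes risk based on $(v^{\mathrm T}X)_{v\in L}$, and put
$$\Delta(L)^2=\sum_g\left\{\|(I-\Pi_L)\beta_g\|_\Sigma^2+\|(I-\Pi_L)K_g\Pi_L\|_\Sigma^2\right\}.$$
For $L=VW$, these quantities agree with $R_M(W)$ and (1).

## Appendix A Proofs of propositions

*Proof of Proposition 1.* Since $K_g$ is self-adjoint with range in $\mathcal S$, we have $K_g=\Pi_{\mathcal S}K_g\Pi_{\mathcal S}$. The two formulas follow from $\Pi_{\mathcal S}=VV^{\mathrm T}\Sigma$. Complete $V$ to a $\Sigma$-orthonormal basis. By (A.1), the additional coordinates of $X-\mu$ are standard normal and independent of $(Z,Y)$.

The posterior does not depend on $x_j$ exactly when the function $e_j^{\mathrm T}\Sigma_g^{-1}(x-\mu_g)$ is the same for all $g$. This means that $b=\Sigma_g^{-1}e_j$ and $b^{\mathrm T}\mu_g$ do not depend on $g$. Equivalently, $b=\Sigma^{-1}e_j$ satisfies $(\Sigma_g-\Sigma)b=0$ and $b^{\mathrm T}(\mu_g-\mu)=0$ for all $g$. These equations say that row $j$ of every $[\beta_g,K_g]$ vanishes. □

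*Proof of Proposition 2.* The subspaces of each dimension form a compact set, on which $\Delta$ is continuous. The function $R_M$ is continuous there by Lemma 3. Every subspace of zero defect contains $\mathcal F$, which itself has zero defect. Finally, $R_M$ cannot increase when a subspace is enlarged. Both claims follow. □

*Proof of Proposition 3.* Put $m=m_1-m_2$, $B=B_1-B_2$ and $q=\dim\mathcal F$. The $m_g$ are nonzero multiples of $m$, and the $B_g-I$ are nonzero multiples of $B$. Hence $m,Bm,\dots,B^{q-1}m$ is a basis of $\mathcal F$. By Proposition 1,
$$\psi_t=V\{I+(t-\pi_1)B\}^{-1}m\in V\mathcal F .$$
For distinct $c_i=t_i-\pi_1$, the $q$ polynomials $\prod_{j\ne i}(1+c_jx)$ are linearly independent and have degree below $q$. Multiplying the vectors $(I+c_iB)^{-1}m$ by $\prod_j(I+c_jB)$ therefore shows that they are linearly independent. □

## Appendix B Proofs of main theorems

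*Proof of Theorem 1.*

**1. Every vector in the list is close to its target.** The target of $\widehat\beta_g$ is $\beta_g$, and the target of $\widehat K_g(v)$ is $K_gv$. For unit $v$, Proposition 1 shows that each target is $s$-sparse with Euclidean norm at most $\kappa^2$. The residuals that enter Lemma 2 are
$$\begin{aligned}\bar x_g-\bar x-S\beta_g&=(\bar x_g-\mu_g)-(\bar x-\mu)-(S-\Sigma)\beta_g,\\(S_g-S)v-SK_gv&=(S_g-\Sigma_g)v-(S-\Sigma)(v+K_gv).\end{aligned}\tag{B.1}$$
Each output of Solve is $s'$-sparse, so each $q_j$ is $\ell s'$-sparse.

Apply Lemma 1 to all $\mathbb R^J$ with $|J|=\min\{p,(\ell+4)s'\}$, taking $x=\{(\ell+4)s'+1\}\log p$. A union bound, (B.1) and Lemma 2 show that, with probability at least $1-C/p$, every vector in the list is within
$$\epsilon=C_2(\ell\rho)^{1/2}$$
of its target. The bound is uniform in $J$, so the dependence of $q_j$ on the data is harmless. We take $C_2\ge2\kappa^2$, and then take $c$ small enough that $\epsilon\le1$.

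**2. Some $D_j$ is at the noise level.** Let $\Psi_j$ be the matrix of targets of $\widehat\Psi_j$. The $q_i$ are orthonormal, and $\|V\|_2,\|\Sigma V\|_2\le\kappa^{1/2}$. By Proposition 1, $\Psi_j$ is therefore within $\kappa\omega_k$, in Frobenius norm, of a matrix of rank at most $k$.

Set $\bar\epsilon=\epsilon+\kappa\omega_k\ell^{-1/2}$. We claim that $\min_jD_j\le2\bar\epsilon$. We may assume that all $D_j$ are positive, so that $w_0,\dots,w_{\ell-1}$ are distinct entries of the list. Let $\lambda_1\ge\dots\ge\lambda_\ell$ be the eigenvalues of their Gram matrix. Step 1 and the Eckart–Young theorem give
$$\sum_{i\le k}\lambda_i\le4\kappa^4\ell,\qquad\sum_{i>k}\lambda_i\le\ell\bar\epsilon^2 .$$
We now use a volume argument from the theory of greedy approximation (DeVore et al., 2013). By the inequality of arithmetic and geometric means,
$$\prod_jD_j^2=\prod_i\lambda_i\le\Big(\frac{4\kappa^4\ell}k\Big)^k\Big(\frac{\ell\bar\epsilon^2}{\ell-k}\Big)^{\ell-k}\le\bar\epsilon^{2\ell}\Big(\frac{e\ell}k\Big)^k\Big(\frac{4\kappa^4}{\bar\epsilon^2}\Big)^k\le\bar\epsilon^{2\ell}e^\ell\rho^{-k}.$$
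The last step uses $ex\le e^x$ and $\bar\epsilon^2\ge4\kappa^4\rho$. Since $\rho^{-k}\le e^{\ell/3}$ and $e^{4/3}<4$, the claim follows.

**3. The subspace $L$ has small defect.** For the selected $j$, the list has at most $G\ell$ entries. Hence $\|P_{Q_j}\widehat\Psi_j-\Psi_j\|_F\le3\bar\epsilon(G\ell)^{1/2}$. The optimality of the rank-$k$ approximation gives
$$\|(I-P_L)\Psi_j\|_F\le6\bar\epsilon(G\ell)^{1/2}+\kappa\omega_k\le C(\ell\rho^{1/2}+\omega_k).$$
Since $L\subseteq Q_j$, and by the equivalence of the two inner products,
$$\Delta(L)^2\le\kappa^2\sum_g\left\{\|(I-P_L)\beta_g\|_2^2+\|(I-P_L)K_gP_L\|_F^2\right\}\le\kappa^2\|(I-P_L)\Psi_j\|_F^2 .$$
Thus $\Delta(L)\le\eta_n/2$ when $C_1$ is large enough. As $\widehat L\supseteq L$, Lemma 4 yields
$$R(\widehat L)\le R(L)\le\bar R_M(\eta_n)+C\eta_n .$$

**4. The final fit.** The space $\widehat L$ has dimension at most $(G+1)(k+1)$ and is independent of the third part of the sample. The plug-in rule does not depend on the choice of basis, so we use a $\Sigma$-orthonormal one. Apply Lemma 1 with $x=\log p$. With probability at least $1-C/p$, the errors in the priors, means and covariance matrices, the last in Frobenius norm, are at most
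$$C\{k(k+\log p)/n\}^{1/2}\le C(k\rho)^{1/2}.\tag{B.2}$$
Lemma 3 gives $R(\widehat h)\le R(\widehat L)+C(k\rho)^{1/2}$, which completes the proof. □

*Proof of Theorem 2.* Work on the events above. The subspace supplied by Lemma 4 has defect at most $\eta_n<\tau(M)$, so it equals $\mathcal S$. In the notation of that lemma, every $\theta_j$ exceeds $1/2$, and $K_gu_j=\theta_j^{-1/2}K_gx_j$ with orthonormal $x_j\in L$. Since $K_g$ vanishes on the orthogonal complement of $\mathcal S$,
$$\|(I-\Pi_{\widehat L})K_g\|_\Sigma^2\le2\|(I-\Pi_{\widehat L})K_g\Pi_L\|_\Sigma^2\le2\kappa^2\sum_i\|K_gv_i-\widehat K_g(v_i)\|_2^2 .\tag{B.3}$$

Condition on $L$. Apply Lemma 1 on the second part to all spaces $L+\mathbb R^J$ with $|J|=\min(p,4s')$, taking $x=(4s'+1)\log p$. By (B.1) and Lemma 2, with probability at least $1-C/p$, every estimate in the refinement step has error at most $C\rho^{1/2}$. Together with (B.3), this proves the first bound in (4).

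By self-adjointness, we also have $\|K_g-\Pi_{\widehat L}K_g\Pi_{\widehat L}\|_\Sigma\le C(k\rho)^{1/2}$. Extend the fitted model from $\widehat L$ to $\widehat L+\mathcal S$ by adding independent standard normal coordinates. Its Bayes rule is still $\widehat h$. By (B.2), its parameters are within $C(k\rho)^{1/2}$ of the true ones. Lemma 3 proves the second bound in (4).

For (5), constants may depend on $M$ and $k$. Use orthonormal coordinates $(Z,\zeta)$ on $\widehat L+\mathcal S$, where $\zeta$ is independent standard normal noise of dimension at most $Ck$. Put $w=1+\|Z\|_2^2+\|\zeta\|_2^2$. The coefficients of a Gaussian log density are Lipschitz functions of its parameters on the compact range considered. The fitted and true log posterior odds therefore differ by at most $aw$, where $a=C\rho^{1/2}$.

Let $F_{gg'}(Z)$ be the true log odds. The corresponding posterior probabilities differ by at most $|F_{gg'}|$, so
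$$R(\widehat h)-R_M^*\le\sum_{g\ne g'}\mathbb E\left[|F_{gg'}|\,\mathbb 1\{|F_{gg'}|\le aw\}\right].\tag{B.4}$$

Fix $F=F_{gg'}$. There is $t_0>0$ such that $\|\nabla F\|_2\ge t_0$ whenever $|F|\le t_0$. This is immediate if the affine map $\nabla F$ has no zero. If it vanishes at $z_0$, then regularity gives $F(z_0)\ne0$, and the claim follows from $|F(z)-F(z_0)|\le C\|\nabla F(z)\|_2^2$.

For $t\le t_0$, cover $\{|F|\le t\}$ by its $d$ subsets on which $|\partial_iF|\ge t_0d^{-1/2}$. The $i$th subset meets each line parallel to $e_i$ in length at most $Ct$, because $F$ has at most two monotone pieces on that line. Integrating against the Gaussian densities gives
$$\mathbb E[w^3\,\mathbb 1\{|F|\le t\}]\le Ct .$$
This bound is trivial for $t>t_0$.

In (B.4), the region $|F|\le a$ thus contributes at most $Ca^2$. On the region $2^ia<|F|\le2^{i+1}a$, the indicator forces $w>2^i$, so the contribution is at most $C(2^{i+1}a)^28^{-i}$. Summing over $i\ge0$ proves (5). □

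*Proof of Theorem 3.* Here constants may depend on $d_0$. Put $\eta=c_0\{s/(n\log p)\}^{1/2}$, and choose $W$ with $\Delta(W)\le\eta$ and $R_M(W)=\bar R_M(\eta)$. Let $r$ be its codimension. If $r=0$, there is nothing to prove.

**The hard distributions.** Rotate so that $Z=(Z_1,Z_2)$, with $Z_1$ the coordinates in $W$. Given $Y=g$ and $Z_1$,
$$Z_2\sim\mathcal N(b,\Gamma_g),\qquad b=m_{g,2}+B_{g,21}B_{g,11}^{-1}(Z_1-m_{g,1}).$$
The Schur complement $\Gamma_g$ has eigenvalues in $[1/\kappa,\kappa]$. Given $Y$, the vector $b$ is Gaussian, and (1) implies
$$\mathbb E(\|b\|_2^2\mid Y)\le\kappa\eta^2 .\tag{B.5}$$

Divide $p'=p-d+r$ coordinates into $r$ blocks of nearly equal size. Take a nonempty set $T_j$ in block $j$, with $\sum_j|T_j|\le s-d$. Let $U\in\mathbb R^{p'\times r}$ have columns $|T_j|^{-1/2}1_{T_j}$. For $\lambda\in\{\kappa,1/\kappa\}$, let $\mathbb P_U$ be the law of $(X,Y)$, where
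$$X=(Z_1,X'),\qquad X'=\lambda^{1/2}UZ_2+(I-UU^{\mathrm T})\zeta,$$
and $\zeta$ is independent standard normal noise. The pooled covariance matrix has eigenvalues $1$ and $\lambda$, and the core model is $M$. Thus $\mathbb P_U\in\Theta(M)$.

Let $\mathbb P_0$ be the law obtained with $X'=\zeta$. Every classifier has risk at least $R_M(W)$ under $\mathbb P_0$.

**Part (a).** Take $\lambda=\kappa$. Suppose that, along a subsequence, a polynomial-time rule has expected risk at most $R_M(W)-\alpha$ on all of $\Theta(M)$, for a fixed $\alpha>0$. We construct a test that contradicts Assumption 5. The Gaussianization and random rotation follow Ma and Wu (2015) and Brennan et al. (2018). In addition, we use one guessed row of the clique to generate all the conditional means $b$.

*1. Gaussianization.* Put
$$N=2rn,\qquad\nu=(40\log p)^{-1/2},\qquad a=\lceil16r\kappa^2N/(\nu^2s)\rceil .$$
Take an instance with $(N_1,N_2)=(N+1,p')$ and $(a_1,a_2)=(a+1,s-d)$. Assumption 4 gives $s\ge n^{1/2+\varepsilon/4}$ and $s\le p^{1/2-\varepsilon/6}$. Hence $a_i\le N_i^{1/2-\varepsilon/8}$ eventually, and Assumption 5 applies.

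Let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each one by a draw from $\varphi_\nu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\nu)_+$. Rejection sampling from $\varphi_0$ produces the latter draw in $O(\log p)$ trials, except with probability $p^{-5}$. The image of a fair bit differs from $\varphi_0$ in total variation by at most
$$\int(\varphi_\nu-2\varphi_0)_+\le\mathrm{pr}\{\mathcal N(0,1)>\nu^{-1}\log2-\nu/2\}\le p^{-5}.$$
Up to total variation $o(1)$, we obtain a matrix with independent normal entries of unit variance. Its mean is zero under the null hypothesis. Under the alternative its mean is $\nu1_A1_T^{\mathrm T}$, where $A$ and $T$ are the planted rows and columns.

Let $T_j$ be the part of $T$ in block $j$. With probability $1-o(1)$, every $|T_j|$ is at least $s/(2r)$. We run one trial for each row index $i$ and each choice of integers $t_1,\dots,t_r\in[s/(2r),s]$. There are polynomially many trials. Call a trial *correct* if $i\in A$ and $t_j=|T_j|$ for all $j$.

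*2. Rotation.* In a given trial, let $y^{\mathrm T}$ be row $i$, and let $\mathbf M$ consist of the other $N$ rows. Independently draw a Haar orthogonal matrix $O$, a variable $\chi\geq 0$ with $\chi^2\sim\chi^2_N$, and a standard normal matrix $\mathbf N$. If $\chi^2\le4N$, set
$$\mathbf H=\frac{\chi}{2N^{1/2}}\,O\mathbf M+\Big(1-\frac{\chi^2}{4N}\Big)^{1/2}\mathbf N .$$
In a correct trial, $y=\nu1_T+\text{noise}$ and $\mathbf H=\sigma\gamma1_T^{\mathrm T}+\text{noise}$, with independent standard normal noise. Here
$$\sigma^2=\frac{\nu^2a}{4N},\qquad\gamma=a^{-1/2}\chi O1_{A\setminus\{i\}}\sim\mathcal N(0,I_N).$$

*3. Generating a sample.* Draw $2n$ independent copies of $(Y,Z_1)$ from $M$, with conditional means $b_1,\dots,b_{2n}$. Split $\gamma$ into $\gamma_1,\dots,\gamma_{2n}\in\mathbb R^r$, and consider
$$\xi_l=\kappa^{1/2}b_l+(\kappa\Gamma_{Y_l}-I)^{1/2}\gamma_l .$$
The vector of the $j$th coordinates of $\xi_1,\dots,\xi_{2n}$ has the form $f_j+E_j\gamma$, where $f_j$ and $E_j$ are known to the test. The matrix $E_jE_j^{\mathrm T}$ is diagonal with entries at most $\kappa^2$. By (B.5), Gaussian fourth moments and Chebyshev's inequality, $\max_j\|f_j\|_2^2\le4n\kappa^2\eta^2$ with probability $1-O(1/n)$. On this event,
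$$\Omega_j=t_j^{-1}\left(\nu^{-2}f_jf_j^{\mathrm T}+\sigma^{-2}E_jE_j^{\mathrm T}\right)\preceq(320r\kappa^2c_0^2+1/2)I\preceq I,$$
provided that $c_0$ is small enough.

Let the subscript $(j)$ denote restriction to column block $j$. Form the $2n\times p'$ matrix $\mathbf X'$ with blocks
$$\mathbf X'_{(j)}=t_j^{-1/2}\left(\nu^{-1}f_j\,y_{(j)}^{\mathrm T}+\sigma^{-1}E_j\mathbf H_{(j)}\right)+\mathbf N_j ,$$
where $\mathbf N_j$ has independent $\mathcal N(0,I-\Omega_j)$ columns. If $\chi^2>4N$ or some $\Omega_j\not\preceq I$, fill $\mathbf X'$ with fresh standard normal variables instead. Attach the rows of $\mathbf X'$ to the copies of $(Y,Z_1)$.

The total noise in every column is $\mathcal N(0,I)$, independently across columns. Under the Gaussian null hypothesis, every trial therefore gives exactly $2n$ independent draws from $\mathbb P_0$. In a correct trial, outside an event of probability $o(1)$, row $l$ equals $U\xi_l$ plus standard normal noise. Its $U$-coordinates then have the required conditional law $\mathcal N(\kappa^{1/2}b_l,\kappa\Gamma_{Y_l})$. Hence the output is within total variation $o(1)$ of $2n$ independent draws from $\mathbb P_U$.

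*4. The test.* In each trial, train the rule on $n$ observations and evaluate it on the other $n$. Reject the null hypothesis if some trial has empirical error at most $R_M(W)-\alpha/4$.

By Hoeffding's inequality, the probability of rejection under the null hypothesis is at most $(N+1)s^re^{-n\alpha^2/8}+o(1)=o(1)$. In a correct trial, Markov's inequality shows that the trained rule has risk at most $R_M(W)-\alpha/2$ with probability at least $\alpha/2-o(1)$. A second application of Hoeffding's inequality gives power at least $\alpha/2-o(1)$. This contradicts Assumption 5.

**Part (b).** We use the correlation method of Feldman et al. (2017) and Diakonikolas et al. (2017). Take $\lambda=1/\kappa$. Choose the $T_j$ independently and uniformly among the subsets of size $t=\lfloor(s-d)/r\rfloor$ of their blocks.

The likelihood ratio is $f_U=d\mathbb P_U/d\mathbb P_0=f(Y,Z_1,U^{\mathrm T}X')$. Here $f(Y,Z_1,\cdot)$ is the density of $\mathcal N(\kappa^{-1/2}b,\Gamma_Y/\kappa)$ relative to $\mathcal N(0,I_r)$. In one dimension, the density of $\mathcal N(u,v)$ relative to $\mathcal N(0,1)$ has second moment $\{v(2-v)\}^{-1/2}e^{u^2/(2-v)}$. The eigenvalues of $\Gamma_Y/\kappa$ lie in $[\kappa^{-2},1]$, and $\eta\to0$. Therefore (B.5) gives
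$$\mathbb E_0f_U^2\le\kappa^r\,\mathbb E\exp(\|b\|_2^2/\kappa)\le C .$$

Expand $f(Y,Z_1,\cdot)$ in orthonormal Hermite polynomials, with coefficients $\widehat f_{\mathbf i}(Y,Z_1)$. The constant coefficient is one, and the linear coefficients form the vector $\kappa^{-1/2}b$. For an independent copy $U'$, we have $U^{\mathrm T}U'=\mathrm{diag}(z_j)$ with $z_j=|T_j\cap T_j'|/t$. Writing $z=\max_jz_j$,
$$0\le\mathbb E_0\{(f_U-1)(f_{U'}-1)\}=\sum_{\mathbf i\ne0}\mathbb E(\widehat f_{\mathbf i}^{\,2})\prod_jz_j^{i_j}\le\eta^2z+Cz^2 .\tag{B.6}$$
If $z\le\lceil\log p\rceil/t$, the right-hand side is eventually at most $1/(4n)$, for small $c_0$. A union bound shows that the complementary event has probability at most
$$r\left(t^2/\lfloor p'/r\rfloor\right)^{\log p}\le p^{-c'\log p},$$
where $c'>0$ depends on $\varepsilon$.

Fix a query $\phi$, and let $v$ be its variance under $\mathbb P_0$. Let $\mathcal A$ be the set of $U$ for which $\mathbb E_0\phi$ is not a permitted answer under $\mathbb P_U$. This set is empty if $v=0$. For $U\in\mathcal A$, write $u=\mathbb E_U\phi$ and $e=|u-\mathbb E_0\phi|$. Then
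$$v\le u(1-u)+e\le2ne^2 .$$
Average $f_U-1$ over $\mathcal A$, with the sign of $u-\mathbb E_0\phi$, and pair the result with $\phi-\mathbb E_0\phi$. The Cauchy–Schwarz inequality and (B.6) give
$$\frac{\mathrm{pr}(\mathcal A)^2}{2n}\le\frac{\mathrm{pr}(\mathcal A)^2}{4n}+Cp^{-c'\log p}.$$
Thus $\mathrm{pr}(\mathcal A)$ is smaller than any fixed power of $1/p$.

Fix the random choices of the rule, and answer each query by its mean under $\mathbb P_0$. Treat the error indicator of the resulting classifier as one more query. For all but an $o(1)$ fraction of $U$, every answer is permitted under $\mathbb P_U$. For these $U$, the risk is at least $R_M(W)-n^{-1/2}$. Averaging over $U$ and the random choices proves (6). □

*Proof of Corollary 1.* The first two claims follow from Theorems 1 and 3 and Proposition 2, because $\eta_n\to0$.

For the third, minimize the training error over all rules obtained by applying the Bayes rule of $M$ to $V^{\mathrm T}x+v_0$, where $V$ has at most $s$ nonzero rows. This class contains the Bayes rule. For each support, the labels of $n$ points are determined by the signs of at most $nG^2$ quadratic polynomials in $(s+1)d$ parameters. By the bound of Warren (1968), there are at most $(Cn)^{(s+1)d}$ such sign patterns. There are at most $p^s$ supports. The Vapnik–Chervonenkis inequality bounds the expected excess risk by $C\{sd\log(np)/n\}^{1/2}$, which tends to zero. □

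## Appendix C Supporting lemmas

**Lemma 1.** *Let $E$ be a fixed subspace of dimension $q$, and let $x\ge1$ satisfy $q+x\le cn$. On any one part of the sample, with probability at least $1-Ce^{-x}$, all of*
$$|\widehat\pi_g-\pi_g|,\quad\|P_E(\bar x_g-\mu_g)\|_2,\quad\|P_E(S_g-\Sigma_g)P_E\|_2,\quad\|P_E(\bar x-\mu)\|_2,\quad\|P_E(S-\Sigma)P_E\|_2$$
*are at most $C\{(q+x)/n\}^{1/2}$.*

*Proof.* Hoeffding's inequality gives the first bound, and shows that every group has sample size of order $n$. Condition on the labels. For $m\ge q$, the singular values of an $m\times q$ standard normal matrix lie in $m^{1/2}\pm(q^{1/2}+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This gives the third bound, and its one-column case gives the second. The pooled bounds follow because $\|\mu_g-\mu\|_2$ and $\|\Sigma_g\|_2$ are at most $C$. □

**Lemma 2.** *Suppose that the eigenvalues of $S_{JJ}$ lie in $[1/(2\kappa),2\kappa]$ whenever $|J|\le3s'$. For every $y$ and every $s$-sparse $x^*$,*
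$$\|\mathrm{Solve}(y)-x^*\|_2\le8\kappa\max_{|J|\le3s'}\|(y-Sx^*)_J\|_2+\|x^*\|_2/n .$$

*Proof.* Let $x$ be an iterate, and let $z$ be the argument of $H$ in (3). Let $A$ be the support of $x^*$, and let $T$ be the set of retained coordinates. Then
$$H(z)-x^*=(z-x^*)_{T\cup A}-z_{A\setminus T},\qquad\|z_{A\setminus T}\|_2^2\le\frac s{s'-s}\|(z-x^*)_{T\setminus A}\|_2^2 .$$
With $J=T\cup A\cup\mathrm{supp}(x)$, it follows that $\|H(z)-x^*\|_2\le\{1+1/(8\kappa^2)\}\|(z-x^*)_J\|_2$. Moreover,
$$(z-x^*)_J=\{I-S_{JJ}/(2\kappa)\}(x-x^*)_J+(y-Sx^*)_J/(2\kappa),$$
and the matrix in braces has norm at most $1-1/(4\kappa^2)$. Hence
$$\|H(z)-x^*\|_2\le\{1-1/(8\kappa^2)\}\|x-x^*\|_2+\|(y-Sx^*)_J\|_2/\kappa .$$
Iterating proves the lemma. □

**Lemma 3.** *Consider two Gaussian classification models on the same Euclidean space, with covariance eigenvalues in $[1/(2\kappa),2\kappa]$. Suppose that their priors, means and covariance matrices differ by at most $e$, in absolute value, Euclidean norm and Frobenius norm respectively. Then their Bayes risks differ by at most $Ce$, and the Bayes rule of either model has excess risk at most $Ce$ under the other.*

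*Proof.* Twice the Kullback–Leibler divergence between $\mathcal N(a,B)$ and $\mathcal N(a',B')$ equals
$$\|B'^{-1/2}(a-a')\|_2^2+\sum_i(\lambda_i-1-\log\lambda_i),$$
where the $\lambda_i\ge1/(4\kappa^2)$ are the eigenvalues of $B'^{-1/2}BB'^{-1/2}$. This is at most $Ce^2$. By Pinsker's inequality, the two joint laws are within $Ce$ in total variation, so the risk of every rule changes by at most $Ce$. □

The last lemma replaces a noisy subspace of $\mathbb R^p$ by a subspace of $\mathcal S$. It requires no eigenvalue gap.

**Lemma 4.** *Let $L\subseteq\mathbb R^p$ be any subspace. Choose a $\Sigma$-orthonormal basis $u_1,\dots,u_d$ of $\mathcal S$ that diagonalizes the form $\langle u,\Pi_Lv\rangle$, with eigenvalues $\theta_j\in[0,1]$. Then $L_0=\mathrm{span}\{u_j:\theta_j>1/2\}$ satisfies*
$$\Delta(L_0)\le2\Delta(L),\qquad R(L)\le R(L_0)+C\Delta(L).$$

*Proof.* Define
$$x_j=\theta_j^{-1/2}\Pi_Lu_j\quad(\theta_j>0),\qquad y_i=(1-\theta_i)^{-1/2}(I-\Pi_L)u_i\quad(\theta_i<1).$$
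These are orthonormal families in $L$ and in its orthogonal complement, respectively. Their projections on $\mathcal S$ are $\theta_j^{1/2}u_j$ and $(1-\theta_i)^{1/2}u_i$. Since $\beta_g\in\mathcal S$ and $K_g=\Pi_{\mathcal S}K_g\Pi_{\mathcal S}$,
$$\langle y_i,\beta_g\rangle^2=(1-\theta_i)\langle u_i,\beta_g\rangle^2,\qquad\langle y_i,K_gx_j\rangle^2=(1-\theta_i)\theta_j\langle u_i,K_gu_j\rangle^2 .$$
Summing over $g$ and over $\theta_i\le1/2<\theta_j$ gives $\Delta(L_0)^2\le4\Delta(L)^2$.

Next, put $L_1=\mathrm{span}\{y_j:1/2<\theta_j<1\}$ and $L'=L\oplus L_1$, so that $L'\supseteq L_0$. For these indices,
$$K_gy_j=\{(1-\theta_j)/\theta_j\}^{1/2}K_gx_j,$$
and the scalar factor is below one. Therefore $\|\Pi_{L_1}K_g\Pi_{L_1}\|_\Sigma\le\|\Pi_{L_1}K_g\Pi_L\|_\Sigma$, and
$$\sum_g\left\{\|\Pi_{L'}\beta_g-\Pi_L\beta_g\|_\Sigma^2+\|\Pi_{L'}K_g\Pi_{L'}-\Pi_LK_g\Pi_L\|_\Sigma^2\right\}\le3\Delta(L)^2 .$$
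By (A.1), the left-hand side compares the true model on $L'$ with the model in which the $L_1$-coordinates are replaced by independent standard normal noise. The latter model has Bayes risk $R(L)$. Lemma 3 now gives
$$R(L)\le R(L')+C\Delta(L)\le R(L_0)+C\Delta(L).\qquad\square$$
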